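# When is maximum likelihood optimal in regression with high-dimensional predictors?

Claude

*Autonomous unpublished manuscript*

**Consider linear regression with $n$ observations and $p$ centered Gaussian predictors, where $p/n\to\kappa\in(0,1)$. The errors are i.i.d. with a known log-concave density that has a unique mode. We determine all such error laws for which maximum likelihood is asymptotically minimax in squared prediction error. If the errors are unbounded, the only one is the Gaussian. Among bounded errors there are exceptions: for each $\kappa$ and each $a>0$ there is exactly one, up to location and scale, whose density vanishes to order $a$ at the ends of its support. These laws are symmetric, and they interpolate between the uniform and the Gaussian. For every other law in the class, a convex $M$-estimator is strictly better than maximum likelihood. Only for Gaussian errors is maximum likelihood optimal at two different values of $\kappa$.**

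maximum likelihood | prox function | log-concavity | characterization of the normal law

When the number of predictors is fixed and the error density $f$ is regular, the best objective function for a regression $M$-estimator is $-\log f$. El Karoui, Bean, Bickel, Lim, and Yu (1) found that this can fail when $p/n\to\kappa>0$. They described the limiting error by a system of two equations and deduced that, for double-exponential errors, least squares overtakes maximum likelihood near $\kappa=0.3$. Bean et al. (2) then computed the best convex objective for log-concave $f$. The system has since been justified under various conditions (3–5), and its solvability is known for Lipschitz losses (6).

These findings are commonly summarized by saying that maximum likelihood is inefficient in high dimension (7, 8), with Gaussian errors as the evident exception. We ask whether there are other exceptions. For which $f$ is the optimal objective of ref. 2 a multiple of $-\log f$? To our knowledge, no non-Gaussian example has been found, nor has one been ruled out.

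For log-concave $f$ with a unique mode, we show that (*i*) there is no non-Gaussian example with unbounded support; (*ii*) for Gaussian predictors and each $\kappa$, the examples with bounded support form a one-parameter family, which a monotone iteration constructs; and (*iii*) each member loses its optimality if $\kappa$ is changed. It also loses it if the predictors have the variable radii of ref. 1 and the objective may depend on those radii.

Some ingredients have a history. Advani and Ganguli (9) argued heuristically that optimal $M$-estimators match posterior means in log-concave models, and Barbier et al. (10) computed Bayes risks rigorously for i.i.d. priors. Gribonval (11) showed that a posterior mean in Gaussian noise is the prox of some penalty, generally different from the negative log-prior; see also refs. 12 and 13. Liu (14) asks whether one penalty can serve at two noise levels, and the scalar step behind (*iii*) is an instance of that question. Our contribution is the complete solution, for log-concave densities, of the equation that makes this penalty proportional to the negative log-density.

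*Main Results* states the classification, *Examples* applies it, and *Derivation* contains the proofs.

## Main Results

Let $Y_i=X_i^\top\beta_0+\epsilon_i$ and $X_i=\lambda_i\mathcal X_i$. The $\mathcal X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. The $\lambda_i$ are i.i.d. in a compact subset of $(0,\infty)$. The $\epsilon_i$ are i.i.d. with density $f=e^{-V}$, where $V$ is closed and convex and has a unique minimizer. The three sequences are independent, and $p/n\to\kappa\in(0,1)$. Write $J$ for the interior of the support of $f$.

The *error* of an estimator is $\|\Sigma^{1/2}(\hat\beta-\beta_0)\|$, and its *risk* is the expected squared error. It is *asymptotically minimax* if its maximal risk over $\beta_0\in\mathbb R^p$ exceeds the minimax risk, with $f$ and $\Sigma$ known, by $o(1)$.

A *loss* is a Borel family of closed convex functions $\rho_\lambda:\mathbb R\to(-\infty,\infty]$, each with a unique minimizer. We require that, uniformly in $\lambda$, they be bounded on compact subsets of $J$ and satisfy $\rho_\lambda(y)\ge\alpha|y|-C$ with $\alpha>0$. The $M$-estimator is

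$$\hat\beta_\rho\in\operatorname{argmin}_{\beta}\sum_{i=1}^n\rho_{\lambda_i}(Y_i-X_i^\top\beta).$$

The maximum likelihood estimator (MLE) has $\rho_\lambda=V$.

Let $\operatorname{prox}_c(\rho)(x)$ minimize $\rho(y)+(x-y)^2/(2c)$ over $y$, and let $Z\sim\mathcal N(0,1)$ be independent of $(\epsilon,\lambda)$. For $r,c>0$, put $W=\epsilon+\lambda rZ$ and $\xi=[W-\operatorname{prox}_{c\lambda^2}(\rho_\lambda)(W)]/\lambda$. After a Gaussian integration by parts, the system of ref. 1 reads

$$\mathbf E(\xi Z)=\kappa r,\qquad \mathbf E(\xi^2)=\kappa r^2. \tag{1}$$

Let $\phi_t$ be the $\mathcal N(0,t)$ density and $I$ the Fisher information for location. Define

$$K_f(t)=tI(f*\phi_t),\qquad T_tV(y)=\sup_{x\in\mathbb R}\Big\{-\log(e^{-V}*\phi_t)(x)-\frac{(x-y)^2}{2t}\Big\}. \tag{2}$$

The first lemma is known in substance (2, 4–6). We prove it because we need losses that take the value $+\infty$.

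**Lemma 1.** *For every loss, system 1 has a solution $(r,c)$. For any solution, the error of $\hat\beta_\rho$ tends to $r$ in probability; call this limit $r_\rho(\kappa)$. Its minimum over losses is the unique root $r_*=r_*(\kappa)$ of $\mathbf EK_f(\lambda^2r_*^2)=\kappa$. A loss attains the minimum if and only if, for some $\theta>0$ and almost every $\lambda$, $\rho_\lambda$ equals $\theta T_{\lambda^2r_*^2}V$ up to an additive constant.*

We now construct the exceptional laws. Fix $a,L\in(0,\infty)$ and put $\theta=a/(1+a)$. Let $w_0$ be $0$ on $[-L,L]$ and $+\infty$ elsewhere, and set

$$w_{k+1}=T_1(\theta w_k). \tag{3}$$

**Result 1.** *The $w_k$ increase to a limit $w_L$. The density $g_{L,a}\propto e^{-\theta w_L}$ is symmetric and log-concave. On $(-L,L)$ it is smooth and lies between two positive multiples of $(L-|y|)^a$.*

*For each $\kappa\in(0,1)$ there is exactly one $L$ with $I(g_{L,a}*\phi_1)=\kappa$. Call the corresponding density $f_{\kappa,a}$. Standardized to variance one, it converges in $L^1$ to the uniform density as $a\to0$ and to the Gaussian density as $a\to\infty$.*

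**Result 2.** *Suppose that $\lambda_i=1$, and fix $\kappa\in(0,1)$. The following are equivalent.*

*(i) The MLE is asymptotically minimax.*

*(ii) The MLE is optimal among $M$-estimators: $r_V(\kappa)=r_*(\kappa)$.*

*(iii) Up to location and scale, $f$ is Gaussian or equals $f_{\kappa,a}$ for some $a\in(0,\infty)$.*

**Corollary 1 (Unbounded Errors).** *If $\lambda_i=1$ and $f$ is non-Gaussian with unbounded support, then $r_V(\kappa)>r_*(\kappa)$ for every $\kappa\in(0,1)$.*

**Result 3.** *Suppose that $f$ is not Gaussian.*

*(i) If $\lambda_i=1$, then $r_V(\kappa)=r_*(\kappa)$ for at most one $\kappa\in(0,1)$.*

*(ii) If $\lambda$ is not almost surely constant, then $r_V(\kappa)>r_*(\kappa)$ for every $\kappa\in(0,1)$. The same holds for every weighted likelihood $\rho_\lambda=\omega(\lambda)V$ with $\omega$ bounded away from $0$ and $\infty$.*

## Examples

**Standard Error Laws.** Corollary 1 covers double-exponential, logistic, and Gumbel errors, and gamma errors with shape at least one. For each, the MLE is strictly suboptimal however small $\kappa$ is. Results 1 and 2 also exclude every asymmetric density, every density with a jump or a corner inside $J$, and every density that does not vanish at a finite end of $J$.

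**Symmetric Beta Errors.** The density proportional to $(1-y^2)^a$ on $(-1,1)$ has the right symmetry and boundary behavior, but it is never exceptional. If it were, $m(x)=\mathbf E(\epsilon\mid\epsilon+r_*Z=x)$ would equal $\operatorname{prox}_c(V)(x)$ for some $c$, and hence

$$m^3-xm^2-(1+2ca)m+x=0.$$

Since $m$ is a ratio of entire functions, this identity would extend to $\mathbb C$ and give $|m(x)|\le C(1+|x|)$. Liouville's theorem would make $m$ affine, whereas it maps $\mathbb R$ onto $(-1,1)$.

**Comparison with Least Squares.** For $\lambda_i=1$, the limiting squared error $t$ of least squares solves $t/(t+\sigma^2)=\kappa$, where $\sigma^2=\operatorname{var}(\epsilon)$. The Cramér–Rao inequality gives $K_f(t)>t/(t+\sigma^2)$ for non-Gaussian $f$. So under $f_{\kappa,a}$ the MLE strictly beats least squares at ratio $\kappa$, however close $\kappa$ is to 1. The crossover found in ref. 1 therefore has no threshold common to all log-concave laws.

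## Derivation

By equivariance we take $\Sigma=\mathrm{Id}_p$ and $\beta_0=0$. Lemma 1 reduces optimality among $M$-estimators to the equation

$$V=\theta\,T_tV+\text{constant},\qquad \theta,t>0. \tag{4}$$

We solve this equation first. Lemma 1 is proved last, using only the next subsection.

**The Transform $T_t$.** Here $V$ is any closed convex function with $0<\int e^{-V}<\infty$, and $J$ is the interior of its domain. Put $\Lambda=-\log(e^{-V}*\phi_t)$ and $w=T_tV$.

The posterior density proportional to $e^{-V(u)}\phi_t(x-u)$ has mean $m(x)=x-t\Lambda'(x)$ and variance $tm'(x)>0$. The map $m$ is a smooth increasing bijection from $\mathbb R$ onto $J$. The function $\Lambda$ is convex, analytic, and not affine. Hence $\Lambda'$ is strictly increasing and $0\le t\Lambda''<1$.

For $y\in J$, let $\pi_y$ be the posterior with mean $y$, and let $v(y)$ be its variance. The supremum in Eq. 2 is attained at $x=m^{-1}(y)$. This gives

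$$w'(y)=\Lambda'(x)=\frac{x-y}{t},\qquad 1+tw''(y)=\frac{t}{v(y)}, \tag{5}$$

$$\pi_y(u)=\phi_t(u-y)\exp\{w(y)+w'(y)(u-y)-V(u)\}. \tag{6}$$

For $y\notin J$, the integral $\int e^{-V(u)}\phi_t(u-y)e^{(x-y)(u-y)/t}du$ tends to zero as $x$ tends to one of $\pm\infty$. Thus $w=+\infty$ off $J$. Since $w$ is lower semicontinuous and $w\ge\Lambda$, it tends to $+\infty$ at both ends of $J$, finite or not. By Eq. 5, $w$ is strictly convex and $\operatorname{prox}_t(w)=m$.

Computing the relative entropy $\mathrm{KL}(\nu\|\pi_y)$ from Eq. 6 gives a variational formula (see also ref. 13):

$$T_tV(y)=\min_{\nu\text{ with mean }y}\Big\{\int V\,d\nu+\mathrm{KL}\big(\nu\,\|\,\mathcal N(y,t)\big)\Big\},\qquad y\in J. \tag{7}$$

The minimizer is $\pi_y$. So $T_t$ preserves order and commutes with translations and with adding constants. Dilating by $s$ replaces $t$ with $s^2t$.

We need the following continuity property.

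**(C)** *If $e^{-V_k}\to e^{-V}$ in $L^1$ and $t_k\to t>0$, then $T_{t_k}V_k\to T_tV$ on $J$. For the normalized densities, $K_{f_k}(t_k)\to K_f(t)$.*

Indeed, $\Lambda_k\to\Lambda$ locally uniformly with all derivatives, so $m_k^{-1}(y)\to m^{-1}(y)$. Also, with $q=f*\phi_t$, we have $K_f(t)=\int t\Lambda''q$, and $t\Lambda''$ lies in $[0,1]$.

The identity $\partial_tI(q)=-\int(\Lambda'')^2q$ (15) gives $K_f'(t)=\int\Lambda''(1-t\Lambda'')q>0$. Moreover,

$$\frac{t}{t+\sigma^2}\le K_f(t)\le\big(12\,t\|f\|_\infty^2\big)^{1/3}. \tag{8}$$

The first bound is the Cramér–Rao inequality. For the second, let $S=\mathbf E(Z\mid\epsilon+\sqrt tZ)=\sqrt t\,\Lambda'(\epsilon+\sqrt tZ)$. Then $\mathbf ES^2=K_f(t)$, $\mathbf E|S|=2\sqrt t\|q\|_\infty$, and $\mathbf ES^4\le3$, so Hölder's inequality applies. Consequently $K_f$ increases continuously from 0 to 1, and $r_*$ is well defined.

**Solving the Scalar Equation.**

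**Lemma 2.** *Suppose that Eq. 4 holds, and let $w=T_tV$. Then $\theta\le1$.*

*If $\theta=1$, then $e^{-V}$ is proportional to a Gaussian density.*

*If $\theta<1$, then $J$ is bounded, $\inf_JV''>0$, and*

$$w(y)=-\frac{1}{1-\theta}\log\operatorname{dist}(y,\partial J)+O(1)\quad\text{on }J. \tag{9}$$

*Proof.* A log-concave density with variance one is at most 1 everywhere and at least $1/8$ at its mean (ref. 16, Lemma 5.5). Thus $v(y)\asymp\pi_y(y)^{-2}$, where $\asymp$ means that the ratio lies between two positive constants. Put $\delta=1-\theta$. By Eqs. 4 and 6, $\pi_y(y)$ is a constant multiple of $e^{\delta w(y)}$. Eq. 5 now gives

$$\boxed{1+tw''\asymp e^{2\delta w}\quad\text{on }J.} \tag{10}$$

The left side is at least 1, and $w$ is unbounded above. Hence $\delta\ge0$.

*Case $\delta>0$.* Near the right end of $J$ we have $w'>0$ and $w''\asymp e^{2\delta w}$. Multiply by $w'$ and integrate. Since $w\to\infty$, we obtain $w'\asymp e^{\delta w}$ near that end, that is, $-(e^{-\delta w})'\asymp1$. As $e^{-\delta w}$ is positive and tends to zero, the end is finite and $e^{-\delta w}$ is comparable to the distance from it. The left end is treated in the same way, which proves Eq. 9.

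The density $\pi_y$ now vanishes at both ends of $J$. Integration by parts gives

$$1=-\int(u-y)\pi_y'(u)\,du=\frac{v(y)}t+\operatorname{cov}_{\pi_y}\big(u,V'(u)\big).$$

The covariance is positive because $V'$ is strictly increasing. So $w''>0$ by Eq. 5. By Eq. 10, $w''\to\infty$ at the ends of $J$, and therefore $\inf_JV''>0$.

*Case $\delta=0$.* Now $w''$ is bounded, so $J=\mathbb R$. Put $U(u)=V(u)+u^2/(2t)$. Then $0<\alpha_1\le U''=1/v\le\alpha_2<\infty$, and

$$\pi_y(u)=C\exp\{-U(u)+U(y)+U'(y)(u-y)\}\le Ce^{-\alpha_1(u-y)^2/2}.$$

Consider the Markov kernel $Ph(y)=\int h\,d\pi_y$. It fixes affine functions, because $\pi_y$ has mean $y$. It also fixes $U'$, because $\int\pi_y'=0$. We show that $U'$ is affine.

Start the chain $(M_k)$ at $y\in[-N,N]$, and let $\zeta$ be its exit time from this interval. The probability of leaving in one step is bounded below, so $\zeta<\infty$ almost surely. For $z\le N$, the function $\pi_z(u)e^{\alpha_1(u-N)^2/2}$ decreases on $u>N$. The overshoot above $N$ is therefore stochastically smaller than $|Z|/\sqrt{\alpha_1}$. The same holds below $-N$.

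Let $\ell_N$ be the affine function that agrees with $U'$ at $\pm N$. Then $U'-\ell_N$ is $\alpha_2$-Lipschitz and fixed by $P$. Optional stopping gives

$$|(U'-\ell_N)(y)|=\big|\mathbf E(U'-\ell_N)(M_\zeta)\big|\le\alpha_2/\sqrt{\alpha_1},\qquad |y|\le N.$$

A subsequence of $\ell_N$ thus converges to an affine function $\ell$. The function $h=U'-\ell$ is bounded, and $Ph=h$.

Let $\chi(u)=\log(1+u^2)$. Since $|\chi'''(u)|=O((1+|u|)^{-3})$, Taylor's formula and the Gaussian bound on $\pi_y$ give

$$P\chi(y)-\chi(y)=\tfrac12v(y)\chi''(y)+O(|y|^{-3})<0\quad\text{for large }|y|.$$

For $\eta>0$, the function $h-\eta\chi$ has a maximizer, and $P\chi\ge\chi$ there. These maximizers therefore lie in a fixed compact set. Letting $\eta\to0$ shows that $h$ attains its supremum. Since $Ph=h$ and $\pi_y>0$ everywhere, $h$ is constant. So $V$ is quadratic. ∎

**Proof of Result 1.** Write $T=T_1$ and $\delta=1-\theta$.

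*Existence.* Eq. 7 gives $w_1\ge w_0$, so the sequence in Eq. 3 increases. On $(-L,L)$, put $d(y)=\min(1,L-|y|)$. We claim that

$$0\le w_k\le\bar w:=\delta^{-1}\log(1/d)+\delta^{-2}. \tag{11}$$

This holds for $k=0$. In Eq. 7, take $\nu$ uniform on the interval of length $d(y)$ centered at $y$. Its relative entropy is at most $\log(1/d(y))+1$, and $d\ge d(y)/2$ on its support. If the claim holds for $k$, then

$$w_{k+1}\le\theta\bar w+\theta\delta^{-1}\log2+\log(1/d)+1\le\bar w.$$

The limit $w_L$ is thus even, closed, convex, and finite exactly on $(-L,L)$. By (C), $w_L=T(\theta w_L)$, so $w_L$ is smooth. Eq. 9 gives the boundary exponent $\theta/\delta=a$.

*Uniqueness on a given interval.* Let $w$ be another closed convex solution of $w=T(\theta w)$ with domain $(-L,L)$. By Eq. 9, $w-w_L$ is bounded there. Eq. 7 gives $\|w-w_L\|_\infty\le\theta\|w-w_L\|_\infty$. Hence $w=w_L$.

*Every $\kappa$ occurs.* Put $k(L)=I(g_{L,a}*\phi_1)$. If $L_j\to L$, then convexity and Eq. 11 make $(w_{L_j})$ precompact for locally uniform convergence on $(-L,L)$. By dominated convergence and (C), every limit point solves $w=T(\theta w)$, so it equals $w_L$. Hence $k$ is continuous.

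The variance of $g_{L,a}$ is at most $L^2$. For $L>1$, Eq. 11 gives $\|g_{L,a}\|_\infty\le e^{1/\delta^2}/(2L-2)$. By Eq. 8, $k(L)\to1$ as $L\to0$ and $k(L)\to0$ as $L\to\infty$.

*Every $\kappa$ occurs once.* For bounded nonnegative functions, write $F\prec\tilde F$ if no function $F-b\tilde F(\cdot-s)$, with $b>0$ and $s\in\mathbb R$, takes the strict signs $+,-,+$ at three increasing points. This relation survives multiplication by positive constants, raising both functions to the power $\theta$, and pointwise limits. It also survives Gaussian convolution. Such a convolution cannot increase the number of sign changes, and it preserves their pattern when the number is unchanged (ref. 17, chap. 5).

We claim that $e^{-V}\prec e^{-\tilde V}$ implies $e^{-w}\prec e^{-\tilde w}$, where $w=TV$ and $\tilde w=T\tilde V$. Suppose not, and absorb $b$ and $s$ into $\tilde V$. Then $\tilde w-w$ takes the signs $+,-,+$ on an interval where $w$ is finite. On that interval it is continuous with values in $(-\infty,\infty]$. So there are $y_1<y_2$ in both domains with

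$$\tilde w'(y_1)<w'(y_1),\qquad\tilde w'(y_2)>w'(y_2).$$

Put $x_j=y_j+w'(y_j)$, so that $x_1<x_2$. By Eq. 5, $\tilde m(x_1)>y_1=m(x_1)$ and $\tilde m(x_2)<y_2=m(x_2)$. Thus $(\tilde\Lambda-\Lambda)'$ is negative at $x_1$ and positive at $x_2$. The ratio $e^{-\Lambda}/e^{-\tilde\Lambda}$ then falls, between $x_1$ and $x_2$, below its values at both points. This contradicts $e^{-\Lambda}\prec e^{-\tilde\Lambda}$ and proves the claim.

Let $L<\tilde L$. Then $1_{[-L,L]}\prec1_{[-\tilde L,\tilde L]}$, because no translate of the longer interval fits inside the shorter one. Following Eq. 3 to the limit and smoothing once more, we get $q\prec\tilde q$ for $q=g_{L,a}*\phi_1$ and $\tilde q=g_{\tilde L,a}*\phi_1$.

We convert this into a dispersive ordering, as in ref. 18. Let $\psi(u)$ and $\tilde\psi(u)$ be the values of $q$ and $\tilde q$ at their $u$-quantiles. Translate $\tilde q$ so that these quantiles coincide. If $\psi(u)<\tilde\psi(u)$, equality of the masses on each side forces the pattern $+,-,+$. Hence $\Delta=\psi-\tilde\psi\ge0$.

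By log-concavity, $\psi$ and $\tilde\psi$ are concave and vanish at 0 and 1. Also $I(q)=\int_0^1(\psi')^2$. Therefore

$$I(q)-I(\tilde q)=\int_0^1(\Delta')^2-2\int_0^1\tilde\psi''\Delta\ \ge\ \int_0^1(\Delta')^2 .$$

The boundary terms vanish because square integrability gives $\Delta=o(u^{1/2})$ and, with monotonicity, $\tilde\psi'=O(u^{-1/2})$ at 0, and likewise at 1. If $\Delta\equiv0$, then $q$ and $\tilde q$ are translates. So are $g_{L,a}$ and $g_{\tilde L,a}$, which is impossible. Thus $k$ is strictly decreasing.

*The limits in $a$.* After standardization, $f_{\kappa,a}$ solves Eq. 4 at a level $t_a$ with $K(t_a)=\kappa$. Eq. 8 gives $\kappa^3/12\le t_a\le\kappa/(1-\kappa)$. Standardized log-concave densities form a compact subset of $L^1$, and convergence there is also pointwise inside the limiting support.

By (C), every limit point satisfies Eq. 4 on the interior of its support, with $\theta=0$ if $a\to0$ and $\theta=1$ if $a\to\infty$. In the first case it is uniform. In the second it is Gaussian, by Lemma 2. ∎

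**Proof of Result 2, (*ii*) ⇔ (*iii*).** By Lemma 1, statement (*ii*) holds exactly when Eq. 4 holds with $K_f(t)=\kappa$. Gaussian densities satisfy Eq. 4 for every $t$, with $\theta=1$. The density $f_{\kappa,a}$ satisfies both conditions with $t=1$.

Conversely, let $f$ be a non-Gaussian solution. By Lemma 2, $\theta<1$ and $J$ is bounded. After a change of location and scale, $t=1$ and $J=(-L,L)$. Since $\theta\ne1$, adding a suitable constant to $V$ removes the constant in Eq. 4. Then $w=V/\theta$ solves $w=T_1(\theta w)$, so $w=w_L$. The condition $K_f(1)=\kappa$ identifies $f$ as $f_{\kappa,a}$, with $a=\theta/(1-\theta)$. ∎

**Proof of Result 3.** If either assertion fails, Lemma 1 gives Eq. 4 at two levels $t_1<t_2$. By Lemma 2, we may take $J=(-L,L)$. The two values of $\theta$ agree, because the boundary exponent of $f$ determines $\theta$. Hence $A_{t_1}-A_{t_2}$ is constant on $J$, where

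$$A_t(y)=T_tV(y)-\tfrac12\log(2\pi t)=\min_{\nu\text{ with mean }y}\Big\{\int(V+\log\nu)\,d\nu+\frac{\operatorname{var}(\nu)}{2t}\Big\}.$$

Insert each minimizer into the other problem. A law on $(-L,L)$ with mean $y$ has variance at most $L^2-y^2$, so

$$0<A_{t_1}(y)-A_{t_2}(y)\le\Big(\frac1{2t_1}-\frac1{2t_2}\Big)(L^2-y^2).$$

No constant satisfies this for all $y\in J$. ∎

**Leaving Out One Observation: Result 2, (*i*) ⇔ (*ii*).** We use the standard fact that $\sqrt n/\sigma_{\min}(X)$ has bounded moments of each order for large $n$.

Suppose that (*ii*) fails. Take the optimal $M$-estimator, and replace it by least squares whenever it is undefined or farther than a large constant from least squares. The resulting estimator is equivariant and has uniformly integrable squared error. Its risk therefore tends to $r_*^2$. By Fatou's lemma, the risk of the MLE has lower limit at least $r_V^2>r_*^2$. So (*i*) fails.

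Now suppose that (*ii*) holds. Let $\bar\beta_n$ be the Pitman estimator, which is the posterior mean under a flat prior, and put $\bar e=Y-X\bar\beta_n$. Given $(X,\bar e)$, the vector $\beta_0-\bar\beta_n$ has the centered law

$$\Pi_n(dz)\propto\prod_{i\le n}f(\bar e_i-X_i^\top z)\,dz.$$

Put $\tau_n=\int\|z\|^2\,\Pi_n(dz)$. The Pitman estimator is minimax (19), with risk $\mathbf E\tau_n$. For Gaussian errors it is the MLE, so we may assume that $f=f_{\kappa,a}$.

The MLE $\hat\beta$ satisfies $\|X\hat\beta\|\le2L\sqrt n$. Thus $\|\hat\beta\|^2\to r_*^2$ in $L^1$. By equivariance,

$$\tau_n\le\mathbf E\big(\|\hat\beta\|^2\mid X,\bar e\big)=r_*^2+o_P(1). \tag{12}$$

By Fatou's lemma, it suffices to show that $\tau_n\to r_*^2$ in probability.

Integration by parts under $\Pi_n$, followed by exchangeability, gives

$$p/n=\mathbf E\big[(\epsilon_n-\bar e_n)V'(\epsilon_n)\big].$$

This is legitimate because $f$ is continuous and compactly supported, with $f'\in L^1$.

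For $\eta\sim\mu$ independent of $\epsilon$, put $m_\mu(x)=\mathbf E(\epsilon\mid\epsilon+\eta=x)$ and

$$\Gamma(\mu)=\mathbf E\big[(\epsilon-m_\mu(\epsilon+\eta))V'(\epsilon)\big]=1+\int m_\mu\,(f'*\mu).$$

The functional $\Gamma$ is bounded, since $|m_\mu|\le L$. It is also weakly continuous. Indeed, if $\mu_k\to\mu$, then $f'*\mu_k\to f'*\mu$ in $L^1$ and $m_{\mu_k}\to m_\mu$ wherever $f*\mu>0$. Elsewhere $f'*\mu=0$ almost everywhere. Finally, $\Gamma(\mathcal N(0,t))=1-\int m'q=K_f(t)$, with $K_f(0)=0$.

Let $\mu_n$ be the law of $X_n^\top z$ for fixed $X_n$ and $z\sim\Pi_{n-1}$. Condition on $X$ and on the Pitman residuals of the first $n-1$ observations. Then $Y_n-X_n^\top\bar\beta_{n-1}=\epsilon_n+\eta$, where $\eta\sim\mu_n$ is independent of $\epsilon_n$. Bayes' formula gives $\bar e_n=m_{\mu_n}(\epsilon_n+\eta)$. Hence

$$p/n=\mathbf E\,\Gamma(\mu_n). \tag{13}$$

By Lemma 2, $\inf V''>0$. The Brascamp–Lieb inequality (20) then shows that $\Pi_{n-1}$ has Poincaré constant $O_P(1/n)$. For independent draws $z,\tilde z$ from it, $\|z\|^2$ and $\|z-\tilde z\|^2$ have means $\tau_{n-1}$ and $2\tau_{n-1}$, and variances $o_P(1)$.

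As in ref. 21, integrate the characteristic function $\hat\mu_n$ over $X_n$:

$$\mathbf E_{X_n}\hat\mu_n(s)=e^{-s^2\tau_{n-1}/2}+o_P(1),\qquad \mathbf E_{X_n}|\hat\mu_n(s)|^2=e^{-s^2\tau_{n-1}}+o_P(1).$$

Since $\tau_{n-1}$ is tight, the Lévy distance from $\mu_n$ to $\mathcal N(0,\tau_{n-1})$ tends to zero in probability. Eq. 13 yields $\mathbf EK_f(\tau_{n-1})\to\kappa=K_f(r_*^2)$. Because $K_f$ is bounded, continuous, and strictly increasing, Eq. 12 forces $\tau_{n-1}\to r_*^2$ in probability. Applying the argument with $n+1$ observations gives the claim for $\tau_n$. ∎

**Proof of Lemma 1.**

*Solving the system.* We adapt the Hilbert space construction of ref. 6. For $D\in L^2(\epsilon,\lambda,Z)$, put

$$F(D)=\mathbf E\rho_\lambda(\epsilon+\lambda D),\qquad G(D)=\sqrt{1-\kappa}\,\|D\|_2-\mathbf E(ZD).$$

There is a point $D_0$ with $F(D_0)<\infty$ and $G(D_0)<0$. To find it, let $\epsilon+\lambda D$ be the projection of $\epsilon+\eta\lambda Z$ onto $\bar J$. Then $D/\eta\to Z$ in $L^2$ as $\eta\to0$, and $G(Z)<0$. Fix a small $\eta$, and replace $\bar J$ by a sufficiently large compact subinterval of $J$.

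On $\{F\le F(D_0),\ G\le0\}$, the quantity $\mathbf E|D|$ is bounded, and

$$\sqrt{1-\kappa}\,\|D\|_2\le M\,\mathbf E|D|+\|Z1_{|Z|>M}\|_2\|D\|_2 .$$

Taking $M$ large shows that this set is bounded. The convex lower semicontinuous function $F$ thus has a minimizer $D$ on $\{G\le0\}$. By Slater's condition, $D$ minimizes $F+\mu G$ for some $\mu\ge0$ with $\mu G(D)=0$.

If $\mu=0$, then $\epsilon+\lambda D$ is the unique minimizer of $\rho_\lambda$. Then $D$ is nonzero and independent of $Z$, so $G(D)>0$, a contradiction.

If $D=0$, take $D_1=Z1\{|Z|\le M,\ \epsilon\in J_0\}$, with $M$ and the compact set $J_0\subset J$ large enough that $G(D_1)<0$. Almost everywhere differentiability of $\rho_\lambda$ and symmetry of $Z$ give $F(\eta D_1)=F(0)+o(\eta)$. This contradicts minimality.

Put $r=\|D\|_2/\sqrt{1-\kappa}$ and $c=r/\mu$. The optimality condition is

$$(rZ-D)/c\in\lambda\,\partial\rho_\lambda(\epsilon+\lambda D)\quad\text{almost surely}. \tag{14}$$

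It says that $\xi=rZ-D$. Together with $G(D)=0$, this gives system 1. Conversely, for any solution of system 1, $D=rZ-\xi$ satisfies Eq. 14, $G(D)=0$, $\|D\|_2=r\sqrt{1-\kappa}$, and $\mathbf E(\xi D)=0$.

*Convergence.* Let $\mathbf G\in\mathbb R^{n\times p}$, $\mathbf Z\in\mathbb R^n$, and $\mathbf h\in\mathbb R^p$ have independent standard normal entries. For a compact set $B$ and a continuous convex function $\varsigma$, define

$$\Phi=\min_{b\in B}\max_{\|u\|\le1}\{u^\top\mathbf Gb-\varsigma(u)\},\qquad \varphi=\min_{b\in B}\max_{\|u\|\le1}\{\|b\|\mathbf Z^\top u+\|u\|\mathbf h^\top b-\varsigma(u)\}.$$

The Gaussian min-max theorem (5) states that $P(\Phi<x)\le2P(\varphi\le x)$. If $B$ is convex, also $P(\Phi>x)\le2P(\varphi\ge x)$.

Condition on the $\epsilon_i$ and $\lambda_i$, and set

$$F_n(d)=\frac1n\sum_i\rho_{\lambda_i}(\epsilon_i+\lambda_id_i),\qquad \Psi_n(s)=\min\{F_n(d):\|s\mathbf Z-d\|\le s\|\mathbf h\|\}.$$

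The function $\Psi_n$ is convex on $[0,\infty)$. If $\mathbf G$ has rows $-\mathcal X_i^\top$, the regression objective is $\mathcal L_n(b)=F_n(\mathbf Gb)$.

Let $\varsigma$ be the support function of the compact convex set $\{F_n\le\ell\}$, and let $B$ be a centered ball or sphere. Then $\Phi$ and $\varphi$ are nonnegative. We have $\Phi=0$ exactly when $\min_B\mathcal L_n\le\ell$, and $\varphi=0$ exactly when $\min_{b\in B}\Psi_n(\|b\|)\le\ell$. Let $x\downarrow0$ in the two comparisons. High-probability lower bounds on $\Psi_n$ then transfer to $\mathcal L_n$ on balls and spheres, and upper bounds transfer on balls.

For an upper bound, put $D_\eta=(1-\eta)D+\eta D_0$ and $s_\eta=\|D_\eta\|_2/\sqrt{1-\kappa}$. Since $G(D_\eta)<0$, we have $\|s_\eta Z-D_\eta\|_2<s_\eta\sqrt\kappa$. The law of large numbers gives

$$\Psi_n(s_\eta)\le F(D)+O(\eta)+o_P(1),\qquad\text{and } s_\eta\to r\text{ as }\eta\to0 .$$

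For a lower bound, fix $\gamma>0$. Weak duality gives $\Psi_n(\gamma r)\ge H(\gamma)+o_P(1)$, where

$$H(\gamma)=\mathbf E\min_d\Big\{\rho_\lambda(\epsilon+\lambda d)+\frac{(\gamma rZ-d)^2}{2\gamma c}\Big\}-\frac{\gamma\kappa r^2}{2c}.$$

Let $\xi_\gamma$ be the value of $\gamma rZ-d$ at the minimum. By Eq. 14, $\rho_\lambda(\epsilon+\lambda d)\ge\rho_\lambda(\epsilon+\lambda D)+\xi(d-D)/c$. Completing the square and using system 1, we find

$$H(\gamma)\ge F(D)+\frac{\mathbf E(\xi_\gamma-\gamma\xi)^2}{2\gamma c}.$$

Given $\lambda$, the variables $\xi_\gamma$ and $\xi$ are continuous functions of $\epsilon+\gamma\lambda rZ$ and $\epsilon+\lambda rZ$, respectively. For $\gamma\ne1$, these two linear forms can be varied separately on $J\times\mathbb R$. So $\xi_\gamma=\gamma\xi$ would make $\xi$ constant given $\lambda$, contradicting $\mathbf E(\xi Z)>0$. Hence $H(\gamma)>F(D)$ for $\gamma\ne1$.

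Fix $0<r_1<r<r_2$, and choose $\ell$ with $F(D)<\ell<\min_jH(r_j/r)$. With probability tending to one, $\Psi_n\le\ell$ at a point of $(r_1,r_2)$, while $\Psi_n>\ell$ at $r_1$ and $r_2$. By convexity, $\Psi_n>\ell$ on $[0,r_1]$.

With probability tending to one, therefore, $\mathcal L_n>\ell$ on $\{\|b\|\le r_1\}\cup\{\|b\|=r_2\}$, while $\mathcal L_n\le\ell$ somewhere in $\{\|b\|\le r_2\}$. By convexity, minimizers exist and all have norm in $(r_1,r_2)$.

*The optimal loss.* This is the argument of ref. 2. Put $S=\mathbf E(Z\mid W,\lambda)$. System 1 gives

$$0\le\mathbf E(\xi-rS)^2=r^2\big[\mathbf EK_f(\lambda^2r^2)-\kappa\big].$$

So $r\ge r_*$, with equality exactly when $\xi=rS$. Writing $t=\lambda^2r^2$, this condition reads

$$\operatorname{prox}_{c\lambda^2}(\rho_\lambda)=m=\operatorname{prox}_t(T_tV).$$

A prox determines its function up to an additive constant (22). This gives the stated form of $\rho_\lambda$, with $\theta=r^2/c$.

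Conversely, $\rho_\lambda=T_{\lambda^2r_*^2}V$ is a loss, by strict convexity, the bound $T_tV\ge\Lambda$, and Eq. 7. With $r=r_*$ and $c=r_*^2$ it has $\xi=r_*S$, which solves system 1. ∎

**A Note on the Assumptions.** The unique mode is needed only in Lemma 1. Without it, as for uniform errors, different maximizers of the likelihood can have different limiting errors. Lemma 2 holds for every log-concave density. Result 3(*ii*) allows competing losses to depend on $\lambda_i$, as the extension to observation-specific losses in ref. 1 does. We do not classify optimality under an elliptical design among losses that ignore $\lambda_i$, and we do not treat errors that are not log-concave.

## References

1. El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. *Proc Natl Acad Sci USA* 110:14557–14562.
2. Bean D, Bickel PJ, El Karoui N, Yu B (2013) Optimal M-estimation in high-dimensional regression. *Proc Natl Acad Sci USA* 110:14563–14568.
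3. Donoho D, Montanari A (2016) High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probab Theory Relat Fields* 166:935–969.
4. El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab Theory Relat Fields* 170:95–175.
5. Thrampoulidis C, Abbasi E, Hassibi B (2018) Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans Inf Theory* 64:5592–5628.
6. Bellec PC, Koriyama T (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
7. Donoho DL, Montanari A (2015) Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.
8. Advani M, Ganguli S (2016) Statistical mechanics of high-dimensional inference. arXiv:1601.04650.
9. Advani M, Ganguli S (2016) An equivalence between high dimensional Bayes optimal inference and M-estimation. *Adv Neural Inf Process Syst* 29:3378–3386.
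10. Barbier J, Krzakala F, Macris N, Miolane L, Zdeborová L (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc Natl Acad Sci USA* 116:5451–5460.
11. Gribonval R (2011) Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans Signal Process* 59:2405–2410.
12. Darbon J, Langlois GP (2021) On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. *J Math Imaging Vis* 63:821–854.
13. Liang W, Wen C, Lu J (2026) The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.
14. Liu K (2026) Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.
15. McKean HP (1966) Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch Ration Mech Anal* 21:343–367.
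16. Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Struct Algorithms* 30:307–358.
17. Karlin S (1968) *Total Positivity* (Stanford Univ Press, Stanford, CA).
18. Shaked M (1982) Dispersive ordering of distributions. *J Appl Probab* 19:310–320.
19. Kiefer J (1957) Invariance, minimax sequential estimation, and continuous time processes. *Ann Math Stat* 28:573–601.
20. Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J Funct Anal* 22:366–389.
21. Diaconis P, Freedman D (1984) Asymptotics of graphical projection pursuit. *Ann Stat* 12:793–815.
22. Moreau J-J (1965) Proximité et dualité dans un espace hilbertien. *Bull Soc Math France* 93:273–299.
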